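# Inexact alternating direction method without Lagrange multipliers: gradient and globally subanalytic problems with bounded solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sun and Liu proved that their inexact alternating direction method (ADM) converges for a monotone variational inequality with linear equality constraints, provided that some solution has a Lagrange multiplier. We study the same iteration, with the same relative error criterion, when multipliers need not exist and the constraints may be inconsistent. In the inconsistent case the problem is posed on the points of least constraint violation. Suppose that its solution set is nonempty and bounded. We prove that the distance from the primal iterate to this set tends to zero if the mapping is a gradient, and tends to zero at a polynomial rate if the data are globally subanalytic, for instance semialgebraic. For globally subanalytic data we also prove an alternative that needs no solvability assumption: the primal iterates either approach the solution set, or diverge in a fixed direction like a rational power of the iteration counter. Examples show that the iterates need not converge to a single point, and that they can diverge when the solution set is unbounded.

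**Keywords**—variational inequality problems, alternating direction method, global convergence, inconsistent constraints, subanalytic sets

## I. INTRODUCTION

Consider a nonempty closed convex set $\mathcal X\subseteq\mathbb R^n$, a continuous monotone mapping $f:\mathcal X\to\mathbb R^n$, a matrix $A\in\mathbb R^{m\times n}$ and a vector $b\in\mathbb R^m$. The variational inequality VI$(f,S)$ asks for $x^*\in S$ with
$$(x-x^*)^\top f(x^*)\ge0\quad\forall x\in S,\qquad S=\{x\in\mathcal X\mid Ax=b\}.\tag{1}$$
Its primal–dual form VI$(F,\mathcal U)$ has the data
$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)-A^\top y\\Ax-b\end{pmatrix},\qquad\mathcal U=\mathcal X\times\mathbb R^m.$$

Given $(x^k,y^k)$ and parameters $r,\beta>0$, the inexact ADM of Sun and Liu [1] computes $\tilde x^k\in\mathcal X$ and an error $\xi^k$ such that
$$(x-\tilde x^k)^\top\{f(\tilde x^k)-A^\top[y^k-\beta(A\tilde x^k-b)]+r(\tilde x^k-x^k)+\xi^k\}\ge0\quad\forall x\in\mathcal X,\tag{2}$$
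$$\|\xi^k\|\le vr\|x^k-\tilde x^k\|,\tag{3}$$
where $v\in(0,1)$ is fixed. It then sets
$$x^{k+1}=\tilde x^k+\xi^k/r,\qquad y^{k+1}=y^k-\beta(A\tilde x^k-b).\tag{4}$$
This is Rockafellar's proximal method of multipliers [2], with an error criterion and a correction of the type introduced by Solodov and Svaiter [3]; see also [4]. Theorem 3.1 of [1] states that $(x^k,y^k)$ converges to a solution of VI$(F,\mathcal U)$ if one exists. The complexity theory of such methods [5] and recent convergence results such as [6] also start from a primal–dual solution.

This hypothesis requires the constraints to be consistent and a multiplier to exist. For nonpolyhedral $\mathcal X$, a multiplier can fail to exist even if $\mathcal X$ is compact and (1) has a unique solution. To cover both failures, let $s$ be the element of least norm in the closure of $A\mathcal X-b$, and put
$$\bar b=b+s,\qquad\bar S=\{x\in\mathcal X\mid Ax=\bar b\}=\operatorname*{argmin}_{x\in\mathcal X}\|Ax-b\|.$$
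Let $X^*$ be the solution set of VI$(f,\bar S)$. If $S\ne\emptyset$, then $s=0$ and $X^*$ is the solution set of (1). If $\mathcal X$ is compact, then $X^*$ is nonempty and bounded for every $A$ and $b$.

The closest earlier results concern convex minimization.

- The classical augmented Lagrangian method on infeasible problems is studied in [7]–[9]. There the multipliers are proximal iterates for a concave dual function. That structure is lost in (2), even when $f$ is a gradient.
- Bauschke and Moursi [10] prove primal convergence of exact Douglas–Rachford splitting on inconsistent problems, assuming that a shifted problem has a primal–dual solution.
- Ryu, Liu and Yin [11] allow the dual problem to have no solution. Under strong duality, they obtain the optimal value along averages and subsequences of the exact Douglas–Rachford iterates.

Do the iterates of (2)–(4) themselves approach $X^*$ when there is no multiplier? We prove that they do if $X^*$ is nonempty and bounded and either $f$ is a gradient or the data are globally subanalytic. The second class contains all polynomial monotone mappings on sets described by linear, second-order cone or semidefinite constraints. It also contains the test problem of [1]. No constraint qualification is imposed, and all $r,\beta>0$ and $v\in(0,1)$ are allowed. To our knowledge, both results are new even for $\xi^k=0$.

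In the subanalytic case, we replace the missing primal–dual solution by a curve that the iterates follow. The closest precedent we know is the theorem of Bewley and Kohlberg [12], which approximates the values of a stochastic game by fractional powers up to a logarithmic error.

Section II collects the tools and constructs this curve. Section III states the algorithm and proves the convergence theorems. Section IV gives two examples that delimit them, and Section V concludes.

## II. PRELIMINARIES

Norms are Euclidean, and $u_x,u_y$ denote the two blocks of $u\in\mathbb R^{n+m}$. The letter $C$ denotes constants that do not depend on the iteration indices or on the variable $t$.

**Assumption.** Throughout, $\mathcal X$ is nonempty, closed and convex, and $f$ is continuous and monotone on $\mathcal X$.

Let $T=F+N_{\mathcal U}$, where $N_{\mathcal U}$ is the normal cone. Thus $g\in T(p)$ means that $p_x\in\mathcal X$, $g_y=Ap_x-b$ and
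$$(x-p_x)^\top(f(p_x)-A^\top p_y-g_x)\ge0\quad\forall x\in\mathcal X.\tag{5}$$
The operator $T$ is maximal monotone [13]. Hence its graph is closed, and $(I+\lambda T)^{-1}$ is single-valued and defined everywhere for $\lambda>0$.

The definition of $s$ gives
$$h(x):=s^\top(Ax-\bar b)\ge0\quad\forall x\in\mathcal X.$$
Put $\bar w=(0,s)$. For $g\in T(p)$ we have $\bar w^\top(g-\bar w)=h(p_x)$, so
$$\mathcal E(g):=\|g\|^2-\|s\|^2=\|g-\bar w\|^2+2h(p_x)\ge0.\tag{6}$$
When $\bar S\ne\emptyset$, define on $\mathcal X$ the merit function
$$\Psi(x)=\|Ax-\bar b\|+\sup_{x'\in\bar S}\frac{\max\{0,(x-x')^\top f(x)\}}{1+\|x'\|}.$$
It is continuous and vanishes exactly on $X^*$.

**Lemma 2.1.** If $\bar S\neq\emptyset$, $g\in T(p)$ and $\lambda\ge0$, then
$$\Psi(p_x)\le(2+\|p_x\|+\|p_y+\lambda s\|)\sqrt{\mathcal E(g)}.$$

**Proof.** For $x'\in\bar S$, (5) and $h\ge0$ give
$$(p_x-x')^\top f(p_x)\le(p_y+\lambda s)^\top(Ap_x-\bar b)+g_x^\top(p_x-x').$$
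By (6), both $\|Ap_x-\bar b\|$ and $\|g_x\|$ are at most $\sqrt{\mathcal E(g)}$. ∎

A subset of $\mathbb R^N$ is *globally subanalytic* if its image under $x\mapsto(x_i/\sqrt{1+x_i^2})_i$ is subanalytic in $\mathbb R^N$. For brevity we call such sets *tame*. A mapping, or a family of sets $(V_t)$, is tame if its graph is. Semialgebraic sets, analytic functions restricted to compact boxes, and $\arctan$ are tame. We use the following standard facts [14]–[16].

**Lemma 2.2.**

(i) A set defined from tame sets by a first-order formula is tame. A tame family of nonempty sets has a tame selection.

(ii) For any order of the coordinates, a tame set is a finite union of tame cylindrical $C^3$ cells. If $V\neq\emptyset$ is tame, then $\dim(\operatorname{cl}V\setminus V)<\dim V$. In a tame family, $\dim V_t$ is constant for large $t$.

(iii) A tame function $\chi:[t_0,\infty)\to\mathbb R$ is given, for large $t$, by a convergent series $\sum_{i\le i_0}c_it^{i/q}$, with integers $i$ and a fixed integer $q\geq1$. The series may be differentiated termwise.

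In particular, $\chi=O(t^a)$ implies $\dot\chi=O(t^{a-1})$. A bounded tame function converges, with error $O(t^{-\theta})$ for some $\theta>0$. By (i), $T$ is tame if $f$ and $\mathcal X$ are.

The next lemma is the main tool for tame problems. It builds a series term by term, as in the Newton polygon method for differential equations [17]. The difficulty is to show that the construction stops. The bound on second derivatives in its proof uses a device from the Yomdin–Gromov parametrization [18].

**Lemma 2.3.** Let $T$ be any tame maximal monotone operator on $\mathbb R^N$. There are tame curves $\gamma,g$, defined for large $t$, such that
$$g(t)\in T(\gamma(t)),\qquad\dot\gamma(t)+g(t)=O(1/t),\qquad\gamma(t)=O(t).\tag{7}$$
We call such a pair a *guide* for $T$.

**Proof.** The third property follows from the first two. Indeed, monotonicity gives $\dot\gamma^\top\dot g\ge0$, and $\dot g=-\ddot\gamma+O(t^{-2})$. If $\gamma$ had a leading term $ct^a$ with $a>1$, then $\dot\gamma^\top\dot g\sim-a^2(a-1)\|c\|^2t^{2a-3}<0$.

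*Step 1: successive corrections.* Let $\Gamma_t=\{(u,tw)\mid w\in T(u)\}$, a closed monotone subset of $\mathbb R^{2N}$. For a finite sum $\pi(t)=\sum c_it^{a_i}$ with positive rational exponents, put
$$P[\pi]=(\pi,-t\dot\pi),\qquad\rho[\pi](t)=\operatorname{dist}(P[\pi](t),\Gamma_t).$$
Suppose that $\rho[\pi]$ is bounded, and choose a tame nearest point $(\gamma,tg)\in\Gamma_t$. Then $\gamma-\pi$ and $tg+t\dot\pi$ are bounded. Hence $\dot\gamma-\dot\pi=O(1/t)$, and (7) follows.

Otherwise $\rho[\pi]\sim Ct^a$ with $C>0$ and a rational $a>0$. Define
$$\Delta=(I+(t/a)T)^{-1}(\pi-t\dot\pi/a)-\pi,$$
so that $P[\pi]+(\Delta,-a\Delta)\in\Gamma_t$. Let $P[\pi]+(p,p')$ be a nearest point of $\Gamma_t$. Monotonicity gives $(\Delta-p)^\top(a\Delta+p')\le0$, and so $a\|\Delta-p\|\le\|ap+p'\|$. Thus $\Delta=O(t^a)$, and $c=\lim\Delta/t^a$ exists. It follows that $\rho[\pi+ct^a]=o(t^a)$. In particular $c\ne0$.

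Start from $\pi=0$ and repeat this correction. Suppose, for a contradiction, that $\rho$ never becomes bounded. We obtain rational numbers $a_0>a_1>\cdots>0$ and vectors $c_i\ne0$ such that
$$P_j(t):=\sum_{i<j}(c_i,-a_ic_i)t^{a_i}\quad\text{satisfies}\quad\operatorname{dist}(P_j(t),\Gamma_t)=O(t^{a_j})\quad\text{for all }j.$$
Put $a_\infty=\lim a_j$.

*Step 2: a family of least dimension.* Call a tame family $V_t\subseteq\Gamma_t$ *admissible* if $\operatorname{dist}(P_j(t),V_t)=O(t^{a_j})$ for every $j$. Here the distance to the empty set is $+\infty$.

The estimate for one index implies it for all smaller indices. If it fails for $j$, then $\operatorname{dist}(P_j,V_t)/t^{a_j}\to\infty$ by tameness. Consequently, if a finite union of tame families is admissible, so is one of them.

Take an admissible family for which $\nu=\dim V_t$ ($t$ large) is least. We refine it three times. Each time we keep an admissible piece, which again has dimension $\nu$.

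1. By cell decomposition, with $t$ as first coordinate, we may assume that $V_t$ is a $C^3$ manifold.
2. Each tangent space is a graph over some $\nu$ coordinates, with all slopes at most $1$ in absolute value (take a largest minor and use Cramer's rule). Partition the family according to these coordinates. Decompose into cells again, placing them directly after $t$. The projection of $V_t$ onto them is a local diffeomorphism. Hence, up to a permutation of coordinates,
$$V_t=\{(\omega,\varphi_t(\omega))\mid\omega\in O_t\},$$
where $O_t\subseteq\mathbb R^\nu$ is open, $\varphi_t$ is $C^3$, and its first partial derivatives are bounded by $1$.
3. After a further decomposition, each third partial derivative of each component of $\varphi_t$ has constant sign on $O_t$.

If $\nu=0$, then $V_t$ is a point and the derivative estimates below are vacuous.

*Step 3: linearization.* The family $Z_t=\operatorname{cl}V_t\setminus V_t$ lies in $\Gamma_t$. It is empty or has smaller dimension, so it is not admissible. Fix $j$ with $\operatorname{dist}(P_j,Z_t)/t^{a_j}\to\infty$. Then fix $l>j$ with $2a_l-a_j<a_\infty$. For each $i\ge l$, choose a tame curve
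$$Q_i=(\omega_i,\varphi_t(\omega_i))\in V_t,\qquad Q_i-P_i=O(t^{a_i}).$$

For large $t$, the set $O_t$ contains the closed ball of radius $2t^{a_j}$ about $\omega_l$. Otherwise, follow a radius to its first point outside $O_t$. Since $\varphi_t$ is Lipschitz along this segment, we reach a point of $Z_t$ within $O(t^{a_j})$ of $P_j$, contrary to the choice of $j$.

On coordinate segments in this ball, each first partial derivative of $\varphi_t$ is convex or concave, and is bounded by $1$. Therefore all second partial derivatives are bounded by $2t^{-a_j}$ on the concentric ball of radius $t^{a_j}$.

Let $M(t)=D\varphi_t(\omega_l(t))$ and $L(t)=[-M(t),\,I]$. These matrices are tame and bounded. Since $\omega_i-\omega_l=O(t^{a_l})$, Taylor's formula gives $L(Q_i-Q_l)=O(t^{2a_l-a_j})$. Hence
$$L(t)P_i(t)=L(t)Q_l(t)+O(t^{a_i})\quad\text{for every }i\ge l.\tag{8}$$

*Step 4: comparison of exponents.* For some integer $q$, all exponents in the expansions of $L$ and $LQ_l$ lie in $q^{-1}\mathbb Z$. There are infinitely many $a_i$ in a bounded interval, so there is a first index $\mu$ with $a_\mu\notin q^{-1}\mathbb Z$.

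Take $i>\max\{\mu,l\}$ and compare the coefficients of $t^{a_\mu}$ in (8). On the right, the coefficient is zero. On the left, the terms of $P_i$ with index below $\mu$ produce only exponents in $q^{-1}\mathbb Z$. Those with index above $\mu$ produce only exponents below $a_\mu$. Therefore
$$L(\infty)(c_\mu,-a_\mu c_\mu)=0.$$
In the permuted coordinates, $(c_\mu,-a_\mu c_\mu)$ thus has the form $(\omega,M(\infty)\omega)$. It is the limit of the vectors $(\omega,M(t)\omega)$, which are tangent to $V_t\subseteq\Gamma_t$. Every tangent vector $(u',w')$ of a monotone set satisfies $u'^\top w'\ge0$. We obtain $-a_\mu\|c_\mu\|^2\ge0$, a contradiction. ∎

## III. ALGORITHM AND GLOBAL CONVERGENCE

We study the infinite sequence produced by the following iteration.

**The Inexact ADM** [1]

**Step 0.** Fix $r,\beta>0$, $v\in(0,1)$ and $u^0=(x^0,y^0)$. Put $k=0$.

**Step 1.** Choose any $\tilde x^k\in\mathcal X$ and $\xi^k$ satisfying (2) and (3).

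**Step 2.** Define $u^{k+1}=(x^{k+1},y^{k+1})$ by (4), increase $k$, and return to Step 1.

**Remark 3.1.** Step 1 is always possible with $\xi^k=0$. Suppose that $f$ is Lipschitz on $\mathbb R^n$ with constant $L_f$, and that $vr\ge L_f+\beta\|A^\top A\|$. As shown in [1], Step 1 can then be carried out by one projection onto $\mathcal X$. Our results cover this explicit version too.

**Remark 3.2.** Replace $x,y,\xi,\mathcal X,A,b,f$ by
$$\sqrt r\,x,\quad y/\sqrt\beta,\quad\xi/\sqrt r,\quad\sqrt r\,\mathcal X,\quad\sqrt{\beta/r}\,A,\quad\sqrt\beta\,b,\quad r^{-1/2}f(r^{-1/2}\,\cdot).$$
This gives the same iteration with $r=\beta=1$ and preserves all hypotheses below. We therefore take $r=\beta=1$ in the lemmas and proofs.

Put $\tilde u^k=(\tilde x^k,y^{k+1})$ and
$$d^k=u^k-\tilde u^k,\qquad e^k=(\xi^k,0),\qquad w^k=u^k-u^{k+1}=d^k-e^k.$$
Then (2)–(4) say that $w^k\in T(\tilde u^k)$ and $\|e^k\|\le v\|d^k_x\|$. In particular,
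$$(1-v)\|d_x^k\|\le\|w_x^k\|\le2\|d_x^k\|,\qquad w_y^k=d_y^k.\tag{9}$$
We also write
$$z^k=y^k+ks,\qquad\epsilon_k=\mathcal E(w^k),\qquad E_k=\sum_{k/2\le i\le k}\epsilon_i,\qquad B_k=1+\|x^{k+1}\|+\|z^{k+1}\|.$$
Note that $z^k-z^{k+1}=A\tilde x^k-\bar b$, and that
$$\|x^k-\tilde x^k\|+\|y^k-y^{k+1}-s\|\le C\sqrt{\epsilon_k}.\tag{10}$$

The first lemma compares one iteration with an arbitrary point of the graph of $T$.

**Lemma 3.1.** For $g\in T(p)$,
$$\|u^{k+1}-p\|^2+(1-v)\|d^k-g\|^2\le\|u^k-p-g\|^2+\frac{\|g_x\|^2}{1-v},\tag{11}$$
$$\|u^{k+1}-p+\bar w\|^2+\frac{1-v}8\epsilon_k\le\|u^k-p-g+\bar w\|^2+\frac{2\mathcal E(g)}{1-v}.\tag{12}$$

**Proof.** Expanding around $\tilde u^k-p$ gives
$$\|u^k-p-g\|^2-\|u^{k+1}-p\|^2=2(\tilde u^k-p)^\top(w^k-g)+\|d^k-g\|^2-\|e^k\|^2.$$
The inner product is nonnegative, and
$$\|e^k\|^2\le v^2\|d_x^k\|^2\le v\|d_x^k-g_x\|^2+\frac{\|g_x\|^2}{1-v}.$$
This proves (11). To obtain (12), add to (11) the identity
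$$2\bar w^\top(u^{k+1}-p)+2h(\tilde x^k)=2\bar w^\top(u^k-p-g)+2h(p_x).$$
Then use (6) and the inequality $\|d^k-g\|^2\ge\frac18\|w^k-\bar w\|^2-\|g-\bar w\|^2$, which follows from (9). ∎

For a given $j\ge0$, define the *exact continuation from $j$* by
$$p^{j+1}=\tilde u^j,\quad g^{j+1}=w^j,\qquad p^{i+1}=(I+T)^{-1}p^i,\quad g^{i+1}=p^i-p^{i+1}\quad(i>j).$$
Thus $g^i\in T(p^i)$ for all $i>j$.

**Lemma 3.2.** The exact continuation satisfies
$$\mathcal E(g^i)\le\epsilon_j\quad(i>j),\qquad\sum_{i>j}\|g^{i+1}-g^i\|^2\le\epsilon_j.\tag{13}$$
Moreover, there is $K\ge1$, depending only on $v$, such that for all $k>j$,
$$\|u^{k+1}-p^k+\bar w\|^2+\sum_{i=j+1}^k\epsilon_i\le K(k-j)\epsilon_j.\tag{14}$$

**Proof.** Monotonicity gives $(g^i-g^{i+1})^\top g^{i+1}\ge0$. This is the classical inequality $\|g^{i+1}\|^2+\|g^{i+1}-g^i\|^2\le\|g^i\|^2$, and (13) follows from it and (6).

Next, sum (12) over the iterations $i=j+1,\dots,k$, using $(p^i,g^i)$ at iteration $i$. The squared distances telescope. The initial one is $\|e^j-(w^j-\bar w)\|^2\le C\epsilon_j$. Together with (13), this gives (14). ∎

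We can now pass from bounds on sums to a statement about a single iterate.

**Lemma 3.3.** Let $\bar S\ne\emptyset$ and $\kappa=1/K$. Then $\epsilon_k\le Ck^{-\kappa}E_k$ for $k\geq1$. For every integer $\ell$ with $2\le\ell\le k/2$ there is $\hat x\in\mathcal X$ such that
$$\|x^{k+1}-\hat x\|\le C\delta,\qquad\Psi(\hat x)\le\frac{C\delta(B_k+\delta)}{\sqrt\ell},\qquad\text{where }\delta^2=(\ell/k)^\kappa E_k.$$
The constants depend only on $v$.

**Proof.** Let $\Sigma_\ell=\sum_{i=k-\ell+1}^k\epsilon_i$. For $1\le\ell\le k$, (14) with $j=k-\ell$ gives $\Sigma_\ell\le K\ell(\Sigma_{\ell+1}-\Sigma_\ell)$. Therefore
$$\Sigma_{\ell+1}\ge(1+\kappa/\ell)\Sigma_\ell\ge(1+1/\ell)^\kappa\Sigma_\ell,$$
and $\Sigma_\ell/\ell^\kappa$ is nondecreasing. Since $E_k=\Sigma_{\lfloor k/2\rfloor+1}$, we obtain the bound on $\epsilon_k=\Sigma_1$. We also obtain $\Sigma_\ell\le2\delta^2$ for $\ell\le k/2$.

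Choose $j$ with $k-\ell<j<k$ and $\epsilon_j\le2\Sigma_\ell/\ell$. Take the exact continuation from $j$ and set $\hat x=p_x^k$. By Lemma 3.2,
$$\|x^{k+1}-\hat x\|+\|z^{k+1}-(p_y^k+ks)\|\le C\delta,\qquad\mathcal E(g^k)\le4\delta^2/\ell.$$
Lemma 2.1 with $\lambda=k$ finishes the proof. ∎

It remains to bound $E_k$ and $B_k$. We begin with gradients.

**Lemma 3.4.** Suppose that $f=\nabla\phi$ on $\mathcal X$ and that $X^*$ is nonempty and bounded. Then $B_k=o(\sqrt k)$, $E_k=O(1)$, and
$$\|x\|\le C(1+\Psi(x))\quad\forall x\in\mathcal X.\tag{15}$$

**Proof.** The function $\phi$ is convex on $\mathcal X$, and $X^*=\operatorname{argmin}_{\bar S}\phi$. Fix $x^*\in X^*$ and normalize $\phi(x^*)=0$. The convex function $\psi(x)=\max\{\phi(x),\|Ax-\bar b\|\}$ has the bounded set of minimizers $X^*$ in $\mathcal X$. Hence $\|x\|\le C(1+\psi(x))$ on $\mathcal X$. Since $\phi(x)\le(x-x^*)^\top f(x)$, we have $\psi\le C\Psi$, and (15) follows.

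Let $\tau>0$. The sublevel sets of $\psi$ are compact, so there is $\tau'>0$ such that $\phi(x)\ge-\tau$ whenever $x\in\mathcal X$ and $\|Ax-\bar b\|\le\tau'$. Convexity along segments from $x^*$ then gives
$$-\phi(x)\le\tau+(\tau/\tau')\|Ax-\bar b\|\quad\forall x\in\mathcal X.\tag{16}$$

*Step 1: averaged estimates.* Put $q^k=A^\top y^{k+1}+w_x^k$ and
$$\Phi_k=\max_{x\in\mathcal X}\{(x-x^*)^\top q^k-\phi(x)\}\ge0.$$
By (5), the maximum is attained at $\tilde x^k$. For $V_k=\|x^k-x^*\|^2+\|z^k\|^2$, direct expansion gives
$$\begin{aligned}V_k-V_{k+1}&=2(\tilde x^k-x^*)^\top q^k+\|d_x^k\|^2-\|\xi^k\|^2+\|A\tilde x^k-\bar b\|^2+2(k+1)h(\tilde x^k)\\&\ge2\Phi_k+2\phi(\tilde x^k)+\tfrac{1-v}8\epsilon_k.\end{aligned}$$
Sum these inequalities. Apply Jensen's inequality and (16) to the average of $\tilde x^0,\dots,\tilde x^{k-1}$. This yields
$$V_k+\sum_{i<k}\Big(2\Phi_i+\tfrac{1-v}8\epsilon_i\Big)\le V_0+2k\tau+2(\tau/\tau')\|z^0-z^k\|.$$
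The last term is at most $V_k/2$ plus a constant depending on $\tau$. Since $\tau$ is arbitrary,
$$V_k+\sum_{i<k}(\Phi_i+\epsilon_i)=o(k).\tag{17}$$
In particular $B_k=o(\sqrt k)$.

*Step 2: the primal steps.* Let $k$ be large and $k'=\lfloor k/4\rfloor$. Choose $j\in[k'/2,k']$ with the least $\epsilon_j$, and put $H=k\epsilon_j$. Then $H\le10E_{k'}$, and $H=o(k)$ by (17).

Take the exact continuation from $j$. By (14) and (17), $\|p_x^i\|+\|p_y^i+is\|=o(\sqrt k)$ uniformly for $j<i\le k+1$. For these $i$, Lemma 2.1, (13) and (15) give
$$\|p_x^i-x^*\|\le D:=C+o(1)\sqrt H.$$
Using (14) and (9) once more, we get
$$\|\tilde x^i-x^*\|\le C(1+\sqrt H)\quad(j<i\le k).\tag{18}$$
Summation by parts, (13) and the Cauchy–Schwarz inequality give
$$\sum_{i=j+2}^{k+1}\|g_x^i\|^2=\sum_{i=j+2}^{k+1}(p_x^{i-1}-p_x^i)^\top g_x^i\le D\Big(2\sqrt{\epsilon_j}+\sum_{i=j+2}^k\|g^{i+1}-g^i\|\Big)\le3D\sqrt H.$$
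Now sum (11) over $i=j+1,\dots,k$, using $(p^{i+1},g^{i+1})$ at iteration $i$. The initial squared distance is $\|e^j\|^2\le C\epsilon_j$. With (9), we obtain
$$W:=\sum_{i=j+1}^k\|w_x^i\|^2\le C(\epsilon_j+D\sqrt H)\le C(1+\sqrt H)+o(1)H.\tag{19}$$

*Step 3: the dual steps.* Since $\tilde x^i$ attains $\Phi_i$,
$$\begin{aligned}\Phi_i-\Phi_{i-1}&\le(\tilde x^i-x^*)^\top(q^i-q^{i-1})\\&=-\|A\tilde x^i-\bar b\|^2-h(\tilde x^i)+(\tilde x^i-x^*)^\top(w_x^i-w_x^{i-1}).\end{aligned}$$
By (17), there is $j'$ with $k'<j'<k/2$ and $\Phi_{j'}\le1$. Sum over $j'<i\le k$, and sum the last term by parts. The boundary terms are controlled by (18). The remaining terms are controlled by $\|\tilde x^i-\tilde x^{i-1}\|\le C(\|w_x^{i-1}\|+\|w_x^i\|)$. Using (6) and (19), we find
$$E_k\le C\big(1+W+(1+\sqrt H)\sqrt W\big)\le C(1+H^{3/4})+o(1)H.$$
Since $H\le10E_{k'}$, it follows that $E_k\le C+\frac12E_{\lfloor k/4\rfloor}$ for all large $k$. Hence $E_k$ is bounded. ∎

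For tame data, the corresponding estimates come from a guide.

**Lemma 3.5.** Let $f$ and $\mathcal X$ be tame.

(i) Let $(\gamma,g)$ be a guide for $T$ with $\gamma_x$ bounded, and put $\zeta(t)=\gamma_y(t)+ts$. Then $\gamma_x$ converges to a point of $X^*$, and for some $\theta\in(0,1)$,
$$g_x=O(1/t),\qquad\zeta=O(t^{(1-\theta)/2}),\qquad g-\bar w=O(t^{-(1+\theta)/2}),\qquad s^\top\zeta=O(\log t).$$

(ii) If $X^*$ is nonempty and bounded, such a guide exists.

**Proof.** (i) By Lemma 2.2, $\gamma_x=x^\circ+O(t^{-\theta})$ with $x^\circ\in\mathcal X$ and $\theta\in(0,1)$. Then (7) gives
$$g_x=O(1/t),\qquad\gamma_y=-t(Ax^\circ-b)+O(t^{1-\theta}).$$
Write (5) for $(\gamma,g)$, divide by $t$ and let $t\to\infty$. We get $(x-x^\circ)^\top A^\top(Ax^\circ-b)\ge0$ for all $x\in\mathcal X$. Hence $x^\circ\in\bar S$ and $Ax^\circ-b=s$. Consequently,
$$\zeta=O(t^{1-\theta}),\qquad A\gamma_x-\bar b=g_y-s=-\dot\zeta+O(1/t).\tag{20}$$
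For fixed $x\in\bar S$, (5) now reads
$$\zeta^\top\dot\zeta+t\,h(\gamma_x)\le(x-\gamma_x)^\top f(\gamma_x)+O(t^{-\theta}).\tag{21}$$
For $x=x^\circ$, the right side is $O(t^{-\theta})$. Since $h\geq0$, integration gives $\|\zeta\|^2=O(t^{1-\theta})$. By tameness, $\dot\zeta=O(t^{-(1+\theta)/2})$.

Both terms on the left of (21) are therefore $O(t^{-\theta})$. Letting $t\to\infty$ in (21) shows that $x^\circ\in X^*$. Finally, (20) gives the bound on $g-\bar w$, and also $s^\top\dot\zeta=-h(\gamma_x)+O(1/t)=O(1/t)$.

(ii) Take a closed ball $\mathcal B$ whose interior contains $X^*$, and replace $\mathcal X$ by $\mathcal X\cap\mathcal B$. This leaves $s$ unchanged.

The solution set of VI$(f,\bar S\cap\mathcal B)$ is convex and contains $X^*$. All its points in the interior of $\mathcal B$ belong to $X^*$. Since $X^*$ is a compact subset of that interior, the two solution sets coincide.

Lemma 2.3 gives a guide for the truncated problem. By (i), $\gamma_x(t)$ lies in the interior of $\mathcal B$ for large $t$. The normal cones of $\mathcal X$ and $\mathcal X\cap\mathcal B$ agree there, so this is also a guide for $T$. ∎

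We now prove the convergence theorems. They are stated for arbitrary $r,\beta>0$ and $v\in(0,1)$, in terms of
$$\mathrm{err}_k=\operatorname{dist}(x^k,X^*)+\|x^k-\tilde x^k\|+\|(y^k-y^{k+1})/\beta-s\|.$$

**Theorem 3.1.** Let $f$ be continuous and monotone on the nonempty closed convex set $\mathcal X$, and let both be globally subanalytic. Let $A$ and $b$ be arbitrary. Exactly one of the following alternatives holds, and it is the same for all starting points and all errors satisfying (3).

(I) $X^*\ne\emptyset$, $\|x^k\|=O(\log k)$, and $\mathrm{err}_k=O(k^{-\eta})$ for some $\eta>0$.

(II) $x^k/k^a\to c$ for some rational $a\in(0,1]$ and some $c\ne0$.

The quantities $\eta,a,c$ do not depend on the starting point or the errors. If $X^*$ is nonempty and bounded, then (I) holds.

**Proof.** Fix a guide $(\gamma,g)$. If $X^*$ is nonempty and bounded, take the one from Lemma 3.5(ii). By (7), $\ddot\gamma=O(1/t)$, and hence
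$$\gamma(k+1)+g(k+1)-\gamma(k)=O(1/k).$$
Put $R_k=\|u^k-\gamma(k)\|$. For $k$ beyond some $k_0$, (11) gives
$$R_{k+1}^2+(1-v)\|d^k-g(k+1)\|^2\le(R_k+C/k)^2+C\|g_x(k+1)\|^2.\tag{22}$$
By induction,
$$R_k\le R_{k_0}+C\sum_{i=k_0}^{k-1}\frac1i+\Big(C\sum_{i=k_0+1}^k\|g_x(i)\|^2\Big)^{1/2}.\tag{23}$$

Suppose first that $\gamma_x$ is unbounded. Its leading term is $ct^a$, with $c\neq0$ and a rational $a\in(0,1]$. Then $g_x=O(t^{a-1})$, and (23) gives $R_k=o(k^a)$. This proves (II).

Suppose now that $\gamma_x$ is bounded. By Lemma 3.5 and (23), $X^*\neq\emptyset$ and $R_k=O(\log k)$. Hence
$$\|x^k\|=O(\log k),\qquad B_k=O(k^{(1-\theta)/2}).$$
Summing (22) gives $\sum_{i=k_0}^k\|d^i-g(i+1)\|^2=O(\log^2k)$. The sequence $g(i)-\bar w$ is square summable. By (9), therefore, $\sum_{i\le k}\|w^i-\bar w\|^2=O(\log^2k)$. Also,
$$\sum_{i\le k}h(\tilde x^i)=s^\top(z^0-z^{k+1})=-s^\top\zeta(k+1)+O(\log k)=O(\log k).$$
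Thus $E_k=O(\log^2k)$.

Apply Lemma 3.3 with $\ell=\lfloor k^{1-\theta/2}\rfloor$. It gives $\epsilon_k=O(k^{-\kappa}\log^2k)$, and points $\hat x^k\in\mathcal X$ with
$$\|x^{k+1}-\hat x^k\|=O(k^{-\kappa\theta/4}\log k),\qquad\Psi(\hat x^k)=O(k^{-\theta/4}).$$

We finish with a Łojasiewicz-type argument. Let $\chi(R)$ be the smaller of $1$ and
$$\inf\{\Psi(x)\mid x\in\mathcal X,\ \|x\|\le R,\ \operatorname{dist}(x,X^*)\ge1/R\}.$$
This function is tame, and it is positive by compactness. So there is $M>0$ such that $\chi(R)\ge R^{-M}$ for large $R$.

Choose $\eta>0$ with $\eta<\kappa\theta/4$ and $\eta M<\theta/4$, and take $R=k^\eta$. For large $k$ we have $\|\hat x^k\|\le R$ and $\Psi(\hat x^k)<\chi(R)$. Hence $\operatorname{dist}(\hat x^k,X^*)<k^{-\eta}$. Together with (10), this proves (I).

The two alternatives exclude each other. The guide was chosen independently of the iterates, which proves the remaining assertions. ∎

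**Theorem 3.2.** Let $f$ be continuous and monotone on the nonempty closed convex set $\mathcal X$. Suppose that one of the following holds.

(a) VI$(F,\mathcal U)$, with $b$ replaced by $\bar b$, has a solution.

(b) $X^*$ is nonempty and bounded, and $f$ is a gradient.

(c) $X^*$ is nonempty and bounded, and $f$ and $\mathcal X$ are globally subanalytic.

Then, for every sequence generated by the inexact ADM, $\{x^k\}$ is bounded and $\mathrm{err}_k\to0$. In case (c), $\mathrm{err}_k=O(k^{-\eta})$ for some $\eta>0$. In case (a) with $s=0$, the sequence $\{u^k\}$ converges to a solution of VI$(F,\mathcal U)$.

**Proof.** Case (c) follows from Theorem 3.1.

In case (b), fix $\tau\in(0,1/2)$ and apply Lemma 3.3 with $\ell=\lfloor\tau k\rfloor$. By Lemma 3.4, $\epsilon_k\to0$, and there are points $\hat x^k$ with
$$\|x^{k+1}-\hat x^k\|\le C\tau^{\kappa/2},\qquad\Psi(\hat x^k)\to0,$$
where $C$ does not depend on $\tau$. By (15), $\{\hat x^k\}$ is bounded, so $\operatorname{dist}(\hat x^k,X^*)\to0$. Hence $\limsup_k\operatorname{dist}(x^k,X^*)\le C\tau^{\kappa/2}$. Let $\tau\to0$ and use (10).

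In case (a), let $(x^*,y^*)$ solve the shifted problem. By (5) and $h\ge0$, we have $\bar w\in T(x^*,y^*-ks)$ for every $k\ge0$. With this point of the graph, (12) becomes
$$\|x^{k+1}-x^*\|^2+\|z^{k+1}-y^*\|^2+\tfrac{1-v}8\epsilon_k\le\|x^k-x^*\|^2+\|z^k-y^*\|^2.\tag{24}$$
Thus $(x^k,z^k)$ is bounded and $\epsilon_k\to0$. Lemma 2.1 with $\lambda=k+1$ gives $\Psi(\tilde x^k)\to0$, and so $\mathrm{err}_k\to0$.

If moreover $s=0$, then $w^k\to0$ and $d^k\to0$. Any cluster point of $\{u^k\}$ is then a zero of $T$. Using it in (24) shows that the whole sequence converges to it. ∎

**Remark 3.3.** The last assertion of Theorem 3.2 is the theorem of [1]. The rest of case (a) adapts the shift argument used for Douglas–Rachford splitting in [10]. The main new statements are cases (b) and (c), which involve no multiplier, and Theorem 3.1.

**Remark 3.4.** In each case of Theorem 3.2, $x^k$ converges if $X^*$ is a single point. The multiplier steps $(y^k-y^{k+1})/\beta$ converge to $s$. If $s\ne0$, this limit certifies that the constraints are inconsistent, because $s^\top(Ax-b)\ge\|s\|^2$ on $\mathcal X$.

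## IV. EXAMPLES

Both examples are solved analytically. Each has one consistent equality constraint, and we take $r=\beta=1$.

**Example 4.1.** In case (c), the iterates need not converge to a point, and no exponent $\eta$ works for all problems.

Fix an integer $q\ge2$ and write $x=(x_1,x_2,\omega)\in\mathbb R^2\times\mathbb C$. Impose the constraint $x_2=0$, and let
$$\mathcal X=\{x_1\ge0,\ x_1^q\le x_2\le1,\ |\omega|\le1\},\qquad f(x)=\big(4q^2x_1-1,\ 0,\ (x_1^{2q}+\mathrm i\,x_1^{2q-1})\omega\big).$$
On $\mathcal X$, the quadratic form of the Jacobian in a direction $(\delta_1,\delta_2,\delta_\omega)$ is at least
$$4q^2\delta_1^2-4qx_1^q|\delta_1||\delta_\omega|+x_1^{2q}|\delta_\omega|^2\ge0.$$
So $f$ is monotone on $\mathcal X$. The set $X^*=S$ is the disc $\{x_1=x_2=0,\ |\omega|\le1\}$. A multiplier $y$ would have to satisfy $-x_1-yx_1^q\ge0$ for small $x_1>0$, so none exists.

Run the method with $\xi^k=0$ and $0<|\omega^0|\le1$. Theorem 3.2 gives $x_1^k,x_2^k\to0$. The sequence $\lambda_k=-y^k$ is nondecreasing. It tends to infinity, since otherwise a cluster point of $\{u^k\}$ would supply a multiplier.

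By (2), $(x_1^k,x_2^k)$ minimizes a linear function with coefficients $(-1+o(1),\lambda_k+o(1))$ over the planar factor of $\mathcal X$. Hence $x_2^k=(x_1^k)^q$ for large $k$, and $q\lambda_k(x_1^k)^{q-1}\to1$. Since $\lambda_k-\lambda_{k-1}=x_2^k$, the increments of $\lambda_k^{(2q-1)/(q-1)}$ tend to a positive constant. Therefore
$$\operatorname{dist}(x^k,X^*)\sim x_1^k\sim C_q\,k^{-1/(2q-1)},\qquad C_q>0.$$
The last coordinate obeys
$$\omega^k=\frac{\omega^{k-1}}{1+(x_1^k)^{2q}+\mathrm i\,(x_1^k)^{2q-1}}.$$
Here $\sum_k(x_1^k)^{2q}<\infty$, while $(x_1^k)^{2q-1}$ is of exact order $1/k$. So $|\omega^k|$ has a positive limit, and the argument of $\omega^k$ tends to $-\infty$ in steps that tend to zero. The cluster points of $\{x^k\}$ fill a circle of solutions.

**Example 4.2.** Boundedness of $X^*$ cannot be omitted from (b) or (c).

Impose the constraint $x_2=0$, and let
$$\mathcal X=\{x\in\mathbb R^3\mid x_1^2\le x_2x_3,\ x_2,x_3\ge0,\ x_1\le1\},\qquad f\equiv(-1,0,0).$$
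This is a convex program with a duality gap of the familiar kind. Its solution set is the ray $\{(0,0,x_3)\mid x_3\ge0\}$.

Suppose that some guide has $\gamma_x$ bounded. Insert $x=(1,t^{-1/2},t^{1/2})\in\mathcal X$ in (5). By Lemma 3.5(i), the terms containing $\gamma_y$ and $g_x$ tend to zero, while $(x-\gamma_x)^\top f\to-1$. This contradicts (5). Thus alternative (II) holds, and $\|x^k\|\to\infty$ although $X^*\ne\emptyset$.

## V. CONCLUSION

For gradient mappings and for globally subanalytic data, the inexact ADM needs neither a Lagrange multiplier nor consistent constraints. If the problem on the set of least violation has a nonempty bounded solution set, the primal iterates approach that set, and they do so at a polynomial rate in the subanalytic case. Example 4.1 shows that this conclusion cannot be strengthened to convergence to a point for that class. Our results do not cover problems without multipliers in which the mapping is not a gradient and the data are not globally subanalytic.
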